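\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ekpr}{{\bar{k}^\delta_{\mathrm{pr}}}}
\newcommand{\kdp}{{k^\delta_{\mathrm{dp}}}}
\newcommand{\kur}{{k^\delta_{\mathrm{ur}}}}
\newcommand{\kcl}{{k^\delta_{\mathrm{cl}}}}
\newcommand{\keps}{{k^\delta_{\varepsilon}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Probabilistic Oracle Inequalities under Heavy-Tailed White Noise and a Clipped Discrepancy Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

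\maketitle

\begin{abstract}
We determine the linear inverse problems for which a data-driven spectral cut-off can match the smallest realised error of all cut-offs, when the white noise is only known to have $p\ge2$ moments. If an explicit condition on the singular values holds, this error is attained up to a factor $1+\varepsilon$ with probability tending to one. If it fails, there is a noise for which no estimator guarantees any finite factor with any positive probability. In the prediction norm the condition always holds. This improves Jahn's oracle inequalities for the modified discrepancy principle in the constant, the confidence level and the range of validity. The noise may be independent in an arbitrary orthonormal basis. With only two moments the modified discrepancy principle can then break down, and we replace it by a clipped version.
\end{abstract}

\section{Introduction}

This note asks when the truncation level of a spectral cut-off can be chosen from the data as well as it could be chosen with knowledge of the solution. We consider the equation
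\begin{equation}
Kx=y
\end{equation}
for a compact injective operator $K:\mathcal X\to\mathcal Y$ with dense range, where $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces of infinite dimension. Its singular system is $(\sigma_j,v_j,u_j)_{j\in\N}$, with $Kv_j=\sigma_ju_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$. Instead of $y^\dagger=Kx^\dagger$ we observe
\begin{equation}\label{model}
y^\delta=y^\dagger+\delta Z,\qquad (Z,y):=\sum_{i=1}^\infty\xi_i\,(e_i,y)\quad\text{for }y\in\mathcal Y.
\end{equation}
Here $\delta>0$ is known, $(e_i)_{i\in\N}$ is the orthonormal basis of $\mathcal Y$ in which the measurements are taken, and the $\xi_i$ are independent copies of a variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. The law of $\xi$ is unknown. We call the noise \emph{aligned} if $e_i=u_i$ for all $i$. In general the $(Z,u_j)$ are uncorrelated, but need not be independent or identically distributed. The spectral cut-off estimators are
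\[
x_k^\delta:=\sum_{j=1}^k\frac{(y^\delta,u_j)}{\sigma_j}v_j,\qquad k\in\N_0 .
\]

Let $P_m$ be the orthogonal projection onto $\mathrm{span}(u_1,\dots,u_m)$. For $\tau>1$, Jahn's modified discrepancy principle \cite{J21} selects
\begin{equation}\label{dp}
\kdp:=\sup_{m\in\N}\ \min\left\{0\le k\le m~:~\|(P_m-P_k)y^\delta\|\le\tau\sqrt m\,\delta\right\}.
\end{equation}
In \cite{J22} it is analysed for all $x^\dagger$ whose balancing index
\[
\ekpr(x^\dagger):=\min\left\{k\in\N_0~:~\delta^2k\ge\|(I-P_k)y^\dagger\|^2\right\}
\]
is at least $\kappa\in\N$. This index tends to infinity as $\delta\to0$, unless $x^\dagger$ is a finite combination of the $v_j$. The proofs in \cite{J22} use that the $(Z,u_j)$ are i.i.d., so they concern aligned noise. By Theorem 2.1 there, for every $K$ the prediction error at $\kdp$ is at most $C_\tau$ times the smallest prediction error of all $x_k^\delta$, with a probability that tends to one as $\kappa\to\infty$. For the value $\tau=1.5$ used in that paper, $C_\tau\approx16.7$. In the norm of $\mathcal X$ an additional bias term appears \cite[Theorem 2.2]{J22}. It is removed if $\sigma_j^2\asymp j^{-q}$ and $\E\xi^4<\infty$ \cite[Corollary 1.1]{J22}.

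Subsequent work treats Landweber iteration \cite{J22b}, unknown $\delta$ \cite{J22c} and generalised cross validation \cite{JK}. The last paper contains a strong-norm oracle inequality under two moments. It has a large constant, compares with the expected error, and assumes aligned noise and polynomially decaying singular values. Constants close to one are classical for unbiased risk estimation \cite{Ma} under stronger assumptions on the noise. See \cite{Sh,Li} for the prediction error under Gaussian noise or higher moments, and \cite{CGPT} for mildly ill-posed Gaussian problems. Non-asymptotic prediction bounds under moments of order larger than two are given in \cite{Ba}. For Gaussian noise, refined penalties and Lepski-type rules, which in part cover severely ill-posed problems, are developed in \cite{CG,Go,LW}. To our knowledge, it has not been determined which operators admit an oracle inequality for a given number of moments.

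We answer this question for every $p\ge2$. For noise of finite variance the results of Section \ref{sec2} specialise as follows.

\begin{corollary}\label{cor1}
Let $0<\varepsilon<1$.
\begin{enumerate}[(i)]
\item For every $K$ and every basis $(e_i)$ there is an explicit rule $\keps$ such that, for every law of $\xi$, all $\delta,\kappa$ and all $x^\dagger$ with $\ekpr(x^\dagger)\ge\kappa$,
\[
\PP\Big(\|K(x^\delta_\keps-x^\dagger)\|\le(1+\varepsilon)\inf_{k\in\N_0}\|K(x_k^\delta-x^\dagger)\|\Big)\ge1-C_\varepsilon\,\E\left[\xi^2\min\left(1,\xi^2/\kappa\right)\right].
\]
\item If $\sup_n\sigma_n/\sigma_{2n}<\infty$, the same is true for the strong error $\|x_k^\delta-x^\dagger\|$, with $C_\varepsilon$ depending also on this supremum.
\item If $\sup_n\sigma_n/\sigma_{2n}=\infty$, there is a noise \eqref{model} such that for every estimator $\hat x$, every $\Lambda\ge1$ and all $\delta,\kappa$,
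\[
\inf_{x^\dagger:\ \ekpr(x^\dagger)\ge\kappa}\PP\Big(\|\hat x-x^\dagger\|\le\Lambda\inf_{k\in\N_0}\|x_k^\delta-x^\dagger\|\Big)=0.
\]
\end{enumerate}
\end{corollary}

More moments allow faster decay. For $\sigma_j=\exp(-j^\beta)$ with $0<\beta<1$, for instance, $p$ moments suffice in the strong norm if and only if $p\ge2/(1-\beta)$. Section \ref{sec3} shows why the rule \eqref{dp} has to be changed in order to obtain these results, and Section \ref{sec4} contains the proofs.

\section{Main Results}\label{sec2}

We treat the prediction norm and the strong norm together. Fix weights $0<w_1\le w_2\le\dots$ with $\sup_jw_j\sigma_j^2<\infty$ and put
\[
\|x\|_w^2:=\sum_{j=1}^\infty w_j(Kx,u_j)^2 .
\]
The choice $w_j=1$ gives $\|Kx\|$, and $w_j=\sigma_j^{-2}$ gives $\|x\|$. The error splits into propagated noise and bias,
\begin{equation}\label{split}
L_k:=\|x_k^\delta-x^\dagger\|_w^2=\delta^2\sum_{j\le k}w_j(Z,u_j)^2+\sum_{j>k}w_j(y^\dagger,u_j)^2=:V_k+B_k .
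\end{equation}
An estimator $\hat x$ is any measurable $\mathcal X$-valued function of the data. For $\Lambda\ge1$ we define its failure probability
\[
\alpha_\kappa(\hat x,\Lambda):=\sup_{x^\dagger:\ \ekpr(x^\dagger)\ge\kappa}\PP\Big(\|\hat x-x^\dagger\|_w>\Lambda\inf_{k\in\N_0}\|x_k^\delta-x^\dagger\|_w\Big).
\]
An infinite truncation level counts as a failure. The noise level is arbitrary, and none of the bounds below depends on it.

The weights enter through
\[
W_n:=\sum_{j=1}^nw_j,\qquad d_n:=\frac{W_n}{w_n}\in[1,n],\qquad N(t):=\#\{n\in\N~:~d_n\le t\}.
\]
One may think of $d_n$ as the number of summands that effectively contribute to $V_n$. We record two elementary properties.

\begin{proposition}\label{prop:d}
We have $d_{n+1}\le d_n+1$. Moreover, $\sup_nw_{2n}/w_n<\infty$ if and only if there is $c\in(0,1]$ with
\begin{equation}\label{doubling}
d_n\ge cn\qquad\text{for all }n\in\N.
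\end{equation}
In this case $W_m\le(m/n)^{2/c}W_n$ for $m\ge n\ge2/c$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:d}]
The first claim follows from $d_{n+1}=1+W_n/w_{n+1}$. If $w_{2n}\le Dw_n$ for all $n$, then $W_n\ge\frac n2w_{\lceil n/2\rceil}\ge\frac{n}{2D}w_n$. Conversely, \eqref{doubling} gives $W_j/W_{j-1}=(1-1/d_j)^{-1}\le\exp(2/(cj))$ for $j\ge2/c$. Multiplying over $n<j\le m$ yields the bound for $W_m$. Hence $w_{2n}\le W_{2n}/(2cn)\le2^{2/c}w_n/(2c)$ for $n\ge2/c$.
\end{proof}

Our rule has two ingredients. The first is the classical unbiased risk criterion \cite{Ma,CGPT},
\[
U_k:=2\delta^2W_k-\sum_{j=1}^kw_j(y^\delta,u_j)^2 .
\]
Let $\kur(m)$ be its smallest minimiser over $0\le k\le m$, and let $\kur:=\sup_m\kur(m)$.

The second ingredient decides how far the minimisation should extend. Let $T_m$ clip the $i$-th coordinate with respect to $(e_i)$ to the interval $[-\delta H_{m,i},\delta H_{m,i}]$, where
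\begin{equation}\label{height}
H_{m,i}:=\max\left(\lambda\sqrt m,\ \|P_me_i\|^{-1}\right)\in(0,\infty].
\end{equation}
We have $\sum_i\PP(|\xi_i|>H_{m,i}/2)\le4\sum_i\|P_me_i\|^2=4m$. So almost surely, for every $v\in\mathcal Y$, the map $T_m$ changes only finitely many coordinates of $y^\delta-v$, and $P_mT_m(y^\delta-v)$ is well defined. The \emph{clipped discrepancy principle} is
\begin{align}\label{cl}
\kcl(m)&:=\min\Big\{0\le k\le m~:~k=m\ \text{ or }\inf_{v\in\mathcal R(P_k)}\|P_mT_m(y^\delta-v)\|\le\tau\sqrt m\,\delta\Big\},\\\notag
\kcl&:=\sup_{m\in\{1,2,4,8,\dots\}}\kcl(m).
\end{align}
Without clipping the infimum would be $\|(P_m-P_k)y^\delta\|$, and we would recover \eqref{dp} on dyadic levels.

The confidence levels are expressed through
\[
\omega(t):=\E\left[\xi^2\min(1,\xi^2/t)\right],\qquad \rho_p(t):=\E\left[\xi^2\min(1,\xi^2/t)^{p-1}\right]+\omega(t)^{p/2}
\]
for $t\ge1$ and $p\ge2$. Both functions tend to zero by dominated convergence. We write $\gamma_p:=\E|\xi|^p$. The first theorem needs no assumption on the noise beyond \eqref{model}.

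\begin{theorem}\label{th1}
Assume \eqref{doubling} and let $0<\varepsilon<1$. Put $\tau:=\sqrt{1+c/8}$, $\lambda:=13/\sqrt\varepsilon$, $A:=\lceil8/(c\varepsilon)\rceil$ and
\[
\keps:=\kur\big(A\,\kcl\big),
\]
with $\keps:=\infty$ if $\kcl=\infty$. Then, with a constant $C$ depending only on $c$ and $\varepsilon$,
\[
\alpha_\kappa\big(x^\delta_\keps,1+\varepsilon\big)\le C\,\omega(\kappa)\qquad\text{for all }\kappa\in\N.
\]
\end{theorem}

In the prediction norm $d_n=n$, so the theorem applies to every $K$ with $c=1$. For arbitrary weights we have the following bounds for the unrestricted minimiser, which uses neither the basis $(e_i)$ nor a tuning parameter.

\begin{theorem}\label{th2}
Let $\varepsilon>0$, $\kappa\in\N$ and $\gamma_p<\infty$ for some $p\ge2$. Then
\begin{equation}\label{th2a}
\alpha_\kappa\big(x^\delta_\kur,1+\varepsilon\big)\le C\sum_{n\ge\kappa}\frac{\rho_p(d_n)}{d_n},
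\end{equation}
where $C$ depends only on $\varepsilon$, $p$ and $\gamma_p$. For aligned noise we also have, with $C$ depending only on $\varepsilon$,
\begin{equation}\label{th2b}
\alpha_\kappa\big(x^\delta_\kur,1+\varepsilon\big)\le C\sum_{n\ge\kappa}\E\left[\min(1,\xi^2/d_n)^2\right].
\end{equation}
\end{theorem}

These two theorems cover every case in which a moment assumption can guarantee an oracle inequality.

\begin{theorem}\label{th3}
Consider one of the following classes of noises \eqref{model}, together with the stated condition:
\begin{enumerate}[(a)]
\item aligned noise with $\gamma_p<\infty$, where $p\ge2$, and $\sup_{t\ge1}N(t)/t^{p/2}<\infty$;
\item noise in any basis with $\gamma_p<\infty$, where $p>2$, and $\sup_{t\ge1}N(t)/t^{p/2}<\infty$;
\item noise in any basis with finite variance, and $\sup_nw_{2n}/w_n<\infty$.
\end{enumerate}
If the condition holds, then for every noise in the class and every $0<\varepsilon<1$,
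\[
\lim_{\kappa\to\infty}\alpha_\kappa\big(x^\delta_{\hat k},1+\varepsilon\big)=0,
\]
where $\hat k=\kur$ in (a) and (b), and $\hat k=\keps$ in (c). If the condition fails, the class contains a noise for which
\[
\alpha_\kappa(\hat x,\Lambda)=1\qquad\text{for all }\kappa\in\N,\ \Lambda\ge1
\]
and all estimators $\hat x$, including those that use the basis and the law of $\xi$.
\end{theorem}

Thus the additional term in \cite[Theorem 2.2]{J22} can be removed, by whatever method, exactly under these conditions. Whenever it can be removed, the constant can be taken arbitrarily close to one.

We illustrate the conditions in the strong norm. Polynomial decay satisfies all of them. For $\sigma_j=\exp(-j^\beta)$ with $0<\beta<1$ we have $d_n\asymp n^{1-\beta}$, which gives the threshold $p\ge2/(1-\beta)$ from the introduction. For $\beta\ge1$ the sequence $d_n$ is bounded and no $p$ suffices.

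At $p=2$ the conditions in (a) and (c) differ. Let $n_l:=(l!)^2$ and $\sigma_n^{-2}:=l!$ for $n_l\le n<n_{l+1}$. The condition in (c) fails. On the other hand, $d_n\ge n-n_l+n_{l-1}$ in this range if $l\ge2$. For $n_l\le t<n_{l+1}$, only the indices below $n_l$ and at most $t+1$ indices from each of the next two ranges are counted by $N(t)$. Hence $N(t)\le3t+2$.

Finally we show that the confidence levels are of the right order.

\begin{proposition}\label{prop:conf}
Let the noise be aligned and let $\xi$ have a density that is non-increasing on $(0,\infty)$. Then for every estimator $\hat x$, every $\Lambda\ge1$ and every $\kappa\in\N$,
\[
\alpha_\kappa(\hat x,\Lambda)\ge\min\Big(\frac18,\ \frac14\sum_{n>\kappa}\PP\big(\xi>9\Lambda\sqrt{d_n}\big)\Big).
\]
\end{proposition}

If \eqref{doubling} holds and $p>2$, the right hand side of \eqref{th2a} is $O(\kappa^{1-p/2})$, see \eqref{decay} below. The corresponding bound in \cite{J22} is $O(\kappa^{2/p-1})$ for $2<p\le4$. With four moments, $\kappa^{-1/2}$ therefore improves to $\kappa^{-1}$. For standardised Student noise with $\nu>2$ degrees of freedom, Proposition \ref{prop:conf} gives a lower bound of order $\kappa^{1-\nu/2}$. Letting $\nu\downarrow p$ shows that the exponent $1-p/2$ is optimal. For $2<\nu<4$ the lower bound has exactly the order of $\omega(\kappa)$ in Theorem \ref{th1}.

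\section{Comparison to other parameter choice strategies}\label{sec3}

We give two examples in the prediction norm, with $K$ arbitrary. The first shows that no refinement of the analysis of \eqref{dp} can give a constant below $\sqrt{1+\tau^2}$.

\begin{example}
Let the noise be aligned, $\delta=1$, $1<\theta<\tau^2$ and $y^\dagger=2\tau\sqrt n\,u_n+\sqrt{\theta n}\,u_{n+1}$. Then $\ekpr\ge n$. By the strong law of large numbers,
\[
\sup_{m>n}\frac1m\left|\,\|(P_m-P_n)y^\delta\|^2-\theta n-(m-n)\right|\to0
\]
in probability as $n\to\infty$. Since $\theta n+m-n\le\theta m$, we get $\kdp\le n$ with probability tending to one. The level $m=n$ gives $\kdp\ge n$ with probability tending to one. As $L_n/L_{n+1}\to1+\theta$, we conclude that $\alpha_\kappa(x^\delta_\kdp,\Lambda)=1$ for all $\kappa$ and all $\Lambda<\sqrt{1+\tau^2}$.
\end{example}

The analysis in \cite{J22} rests on the fact that $\|P_mZ\|^2/m$ is a reverse martingale for aligned noise. In another basis this sequence need not even be bounded. Here and below, if $F\subset\N$ has $t=2^r$ elements, the \emph{Hadamard basis on $F$} is an orthonormal basis $(e_i)_{i\in F}$ of $\mathrm{span}(u_j:j\in F)$ with $(e_i,u_j)^2=1/t$ for all $i,j\in F$.

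\begin{example}\label{ex2}
For $l\in\N$ put $n_l:=2^{2^{l+1}}$. Let $\xi$ take each of the values $\pm\sqrt{ln_l}$ with probability $3/(\pi^2l^3n_l)$, and the value $0$ otherwise. Then $\E\xi^2=1$. For $2^l\le r<2^{l+1}$ let $J_r$ consist of the $2^{r-1}$ even integers in $(2^r,2^{r+1}]$. Add odd integers to obtain pairwise disjoint sets $F_r\supset J_r$ with $n_l$ elements. We use the Hadamard basis on each $F_r$ and $e_i=u_i$ elsewhere.

Independent symmetric random vectors satisfy L\'evy's inequality $\PP(\|\sum_iY_i\|\ge s)\ge\frac12\PP(\max_i\|Y_i\|\ge s)$, see \cite[Proposition 2.3]{LT}. Therefore
\[
\PP\Big(\sum_{j\in J_r}(Z,u_j)^2\ge l\,2^{r-1}\Big)\ge\frac12\PP\Big(\max_{i\in F_r}\xi_i^2\ge ln_l\Big)\ge\frac{3}{2\pi^2l^3}.
\]
These events are independent, and each $l$ occurs for $2^l$ values of $r$. By the Borel--Cantelli lemma, $\sup_m\|P_mZ\|^2/m=\infty$ almost surely. Consequently $\kdp=\kur=\infty$ almost surely, for all $\tau$, $\delta$ and $x^\dagger$.
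\end{example}

Theorem \ref{th1} applies to this noise, since clipping removes the rare large measurement errors that cause the divergence. The first height in \eqref{height} is large enough to leave a signal of norm about $\sqrt m\,\delta$ intact. The second is there for skewed noise. Clipping shifts the mean of each coordinate, and without the second height these shifts could add up over the many coordinates on which $P_m$ depends only weakly. Clipping of residuals goes back to Huber \cite{Hu}, and heights that depend on the leverage $\|P_me_i\|^2$ are familiar from bounded-influence regression \cite{HRRS}.

The function $N$ is due to Jamison, Orey and Pruitt \cite{JOP}. They proved that the weighted averages $W_n^{-1}\sum_{j\le n}w_jX_j$ obey the strong law for all integrable i.i.d.\ sequences if and only if $N(t)=O(t)$, and our proof of \eqref{th2b} uses their truncation. By Theorem \ref{th3}(a) with $p=2$, the same condition decides whether any estimator satisfies an oracle inequality. In particular, if it fails, no choice of thresholds in the balancing principle and no larger penalty can restore one.

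\section{Proofs}\label{sec4}

Dividing $x^\dagger$, the data and the estimator by $\delta$, we may assume $\delta=1$. We write $\bar k:=\ekpr(x^\dagger)$, $y_j:=(y^\dagger,u_j)$ and $z_j:=(Z,u_j)$. The letter $C$ denotes varying constants that depend only on the quantities listed in the statement being proved.

The functions $\omega$ and $\rho_p$ are non-increasing, $t\omega(t)$ is non-decreasing, and $\rho_2=2\omega$. From the definitions and $s\min(1,s)\ge s-\frac14$ we get
\begin{equation}\label{rho}
\frac3{4t}\le\omega(t)\le1,\qquad\rho_p(t)\ge\Big(\frac3{4t}\Big)^{p/2},\qquad\rho_p(2t)\ge2^{1-p}\rho_p(t).
\end{equation}
If $\gamma_p<\infty$, then
\begin{equation}\label{decay}
\omega(t)\le Ct^{-\min(1,\,p/2-1)},\qquad\rho_p(t)\le Ct^{1-p/2}.
\end{equation}

We use three classical inequalities. For $p\ge2$, martingale differences $D_i$, independent centred variables $Y_i$ and numbers $0<b_1\le b_2\le\dots$,
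\begin{align}
\Big\|\sum_iD_i\Big\|_{L^p}^2&\le C_p\sum_i\|D_i\|_{L^p}^2,\label{burk}\\
\E\Big|\sum_iY_i\Big|^p&\le C_p\sum_i\E|Y_i|^p+C_p\Big(\sum_i\E Y_i^2\Big)^{p/2},\label{rosen}\\
\PP\Big(\sup_n\frac1{b_n}\Big|\sum_{i\le n}Y_i\Big|>\eta\Big)&\le\frac1{\eta^2}\sum_i\frac{\E Y_i^2}{b_i^2}.\label{hr}
\end{align}
The first is Burkholder's inequality combined with Minkowski's, and the second is Rosenthal's, see \cite[Theorems 2.10 and 2.12]{HH}. The third is due to H\'ajek and R\'enyi \cite{HR}.

The upper bounds are based on the following estimate, which does not depend on the basis.

\begin{proposition}\label{prop:quad}
Let $p\ge2$, $\gamma_p<\infty$, $t\ge1$ and $\eta>0$. Let $\Gamma$ be a positive semidefinite operator of finite rank on $\mathcal Y$ with $\tr\Gamma\le1$ and $\|\Gamma\|\le1/t$, and let $g\in\mathcal Y$ with $\|g\|^2\le1/t$. Then, with $C=C(\eta,p,\gamma_p)$,
\[
\PP\big(|(Z,\Gamma Z)-\tr\Gamma|>\eta\big)+\PP\big(|(Z,g)|>\eta\big)\le C\rho_p(t).
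\]
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:quad}]
Put $a_{il}:=(\Gamma e_i,e_l)$. Almost surely,
\[
(Z,\Gamma Z)=\sum_ia_{ii}\xi_i^2+2\sum_i\xi_i\sum_{l<i}a_{il}\xi_l .
\]
Applying \eqref{burk} twice, the $p$-th absolute moment of the second sum is at most $C(\tr\Gamma^2)^{p/2}\le Ct^{-p/2}$. One application gives $\E|(Z,g)|^p\le Ct^{-p/2}$. By \eqref{rho}, both are at most $C\rho_p(t)$.

For the first sum let $X_i:=\min(a_{ii}\xi_i^2,1)$. Since $0\le a_{ii}\le1/t$ and $\sum_ia_{ii}\le1$,
\[
\E\sum_i(a_{ii}\xi_i^2-X_i)\le\E\big[\xi^2\chi_{\{\xi^2>t\}}\big]\le\rho_p(t),\qquad
\sum_i\E X_i^r\le\E\big[\xi^2\min(1,\xi^2/t)^{r-1}\big]
\]
for $r\ge1$. By the first bound, the non-negative variable $\sum_i(a_{ii}\xi_i^2-X_i)$ differs from its mean by at most $2\rho_p(t)$ in $L^1$. The second bound with $r=p$ and $r=2$, together with \eqref{rosen}, gives $\E|\sum_i(X_i-\E X_i)|^p\le C\rho_p(t)$. Now apply Markov's inequality to each part.
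\end{proof}

Let $x^\dagger$ with $\bar k\ge\kappa$ be given. Put $R_k:=\E L_k=W_k+B_k$, let $k_*$ minimise $R_k$, and let $R_*:=R_{k_*}>0$. For $k\le\bar k-1$ we have $B_k\ge w_{\bar k}\sum_{j\ge\bar k}y_j^2>w_{\bar k}(\bar k-1)\ge W_{\bar k-1}$. For larger $k$ we have $W_k\ge W_{\bar k-1}$. Hence
\begin{equation}\label{Rstar}
R_*\ge W_{\bar k-1}.
\end{equation}
Next we show that the risk criterion is accurate as long as the variance is comparable to $R_*$.

\begin{proposition}\label{prop:loc}
Let $p\ge2$, $\gamma_p<\infty$, $\varepsilon>0$ and $a\ge1$, and let $M\in\N$ satisfy $R_*\le W_M\le aR_*$. With probability at least $1-C\rho_p(d_M)$, where $C=C(\varepsilon,a,p,\gamma_p)$,
\[
L_{\kur(m)}\le(1+\varepsilon)\,\frac{\min_{k\le m}R_k}{R_*}\,\inf_{k\in\N_0}L_k\qquad\text{for all }0\le m\le M .
\]
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:loc}]
Choose $\zeta\in(0,\frac14)$ with $\frac{(1+\zeta)(1+4\zeta)}{(1-\zeta)(1-4\zeta)}\le1+\varepsilon$, and put $\eta:=\zeta/a$ and $h:=\eta^2/25$. We claim that, outside an event of probability $C\rho_p(d_M)$, for all $0\le k\le m\le M$,
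\begin{equation}\label{loc}
|V_m-W_m|\le\eta W_M,\qquad\Big|\sum_{k<j\le m}w_jy_jz_j\Big|\le\eta\sqrt{W_M(B_k-B_m)} .
\end{equation}
By \eqref{rho} we may assume $d_M\ge1/h$, so that $w_j\le hW_M$ for $j\le M$. Split $\{1,\dots,M\}$ into consecutive intervals $J$, closing an interval as soon as its weight $\sum_{j\in J}w_j$ reaches $hW_M$. There are at most $G:=1+1/h$ intervals, each of weight at most $2hW_M$. Let $b_J:=\sum_{j\in J}w_jy_j^2$. We apply Proposition \ref{prop:quad} with $t=d_M$ to
\[
\Gamma=W_M^{-1}\sum_{j\in J}w_j(\cdot,u_j)u_j\qquad\text{and, if $b_J>0$,}\qquad g=(W_Mb_J)^{-1/2}\sum_{j\in J}w_jy_ju_j .
\]
Outside an event of probability $C\rho_p(d_M)$ we obtain, for all $J$,
\[
\Big|\sum_{j\in J}w_j(z_j^2-1)\Big|\le\frac{hW_M}{G},\qquad\Big|\sum_{j\in J}w_jy_jz_j\Big|\le\sqrt{\frac{hW_Mb_J}{G}},
\]
and in particular $\sum_{j\in J}w_jz_j^2\le3hW_M$.

The set $\{1,\dots,m\}$ consists of complete intervals and at most one incomplete interval. Hence $|V_m-W_m|\le hW_M+3hW_M\le\eta W_M$. In $\{k+1,\dots,m\}$ there are at most two incomplete intervals. By the Cauchy--Schwarz inequality, each of them contributes at most $\sqrt{3hW_M(B_k-B_m)}$ to the second sum in \eqref{loc}, and the complete ones together contribute at most $\sqrt{hW_M(B_k-B_m)}$. As $1+2\sqrt3<5$, the claim follows.

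For $k\le m$ we have the identity
\[
(U_m-U_k)-(R_m-R_k)=-2\sum_{k<j\le m}w_jy_jz_j-(V_m-W_m)+(V_k-W_k).
\]
Note that $k_*\le M$, because $W_{k_*}\le R_*\le W_M$. Also $W_M\le aR_k$ and $B_{\min(k,k_*)}\le R_k$. So \eqref{loc} implies
\[
|L_k-R_k|\le\zeta R_k,\qquad|(U_k-U_{k_*})-(R_k-R_*)|\le4\zeta R_k\qquad\text{for }k\le M.
\]
For $\hat k=\kur(m)$ the second bound gives $(1-4\zeta)R_{\hat k}\le(1+4\zeta)\min_{k\le m}R_k$. The first gives $L_{\hat k}\le(1+\zeta)R_{\hat k}$, and $L_k\ge(1-\zeta)R_*$ for $k\le M$. For $k>M$ we also have $L_k\ge V_M\ge(1-\zeta)R_*$. The assertion follows from the choice of $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Put $\theta:=(\tau-1)/4$. By \eqref{rho} we may assume $\omega(\kappa)\le\theta$ and $\kappa\ge1+2/c$, since otherwise the assertion is trivial for large $C$.

\emph{Step 1: the clipped noise.} We claim that, outside an event of probability $C\omega(\kappa)$,
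\begin{equation}\label{clipnoise}
\|P_mT_mZ\|\le\frac{\tau+1}2\sqrt m\qquad\text{for all dyadic }m\ge\kappa .
\end{equation}
Fix any $m$ and let $\pi_i:=\|P_me_i\|^2$, so that $\pi_i\le1$ and $\sum_i\pi_i=m$. Indices with $\pi_i=0$ are not clipped and do not contribute, so we omit them in this step. Let $\tilde\xi_i$ be the clipped value of $\xi_i$, let $\mu_i:=\E\tilde\xi_i$ and let $\mu:=\sum_i\mu_ie_i$. As $\E\xi=0$ and $H_{m,i}\ge\max(\sqrt m,\pi_i^{-1/2})$,
\begin{equation}\label{mu}
|\mu_i|\le H_{m,i}^{-1}\,\E\big[\xi^2\chi_{\{\xi^2>m\}}\big]\le\sqrt{\pi_i}\,\omega(m),\qquad\text{hence}\qquad\|\mu\|\le\sqrt m\,\omega(m).
\end{equation}
The vector $Y:=\sum_i(\tilde\xi_i-\mu_i)P_me_i$ has independent centred coefficients of variance at most one, so $\E\|Y\|^2\le m$. The off-diagonal part of $\|Y\|^2$ has variance at most $2\tr P_m^2=2m$. The diagonal part has variance at most $16\sum_i\pi_i^2\E\tilde\xi_i^4$, and
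\[
\E\tilde\xi_i^4\le\E\big[\min(\xi^2,\lambda^2m)^2\big]+\E\big[\min(\xi^2,1/\pi_i)^2\big]\le\lambda^4\,\E\big[\min(\xi^2,m)^2\big]+1/\pi_i .
\]
Chebyshev's inequality now gives
\[
\PP\big(\|Y\|>(1+\theta)\sqrt m\big)\le C\,\frac{\E[\min(\xi^2,m)^2]+1}{m}.
\]
For $s\ge0$ the sum of $\min(s,m)^2/m$ over dyadic $m\ge\kappa$ is at most $4s\min(1,s/\kappa)$. So these probabilities add up to at most $C\omega(\kappa)$. Since $P_mT_mZ=Y+P_m\mu$, and $\|\mu\|\le\theta\sqrt m$ for $m\ge\kappa$, we obtain \eqref{clipnoise}.

\emph{Step 2: an upper bound for $\kcl$.} Here we argue as in \cite{J22}. Let $a_\tau:=4/(\tau-1)^2>1$ and let $m\ge a_\tau\bar k$ be dyadic. Clipping is $1$-Lipschitz in each coordinate, so \eqref{clipnoise} implies
\[
\|P_mT_m(y^\delta-P_{\bar k}y^\dagger)\|\le\|P_mT_mZ\|+\|(I-P_{\bar k})y^\dagger\|\le\frac{\tau+1}2\sqrt m+\sqrt{\bar k}\le\tau\sqrt m .
\]
Thus $\kcl(m)\le\bar k$. For smaller $m$ we use $\kcl(m)\le m$. On the event \eqref{clipnoise} we therefore have
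\begin{equation}\label{late}
\kcl\le a_\tau\bar k .
\end{equation}

\emph{Step 3: the range of minimisation is large enough.} We claim that, outside an event of probability $C\omega(\kappa)$,
\begin{equation}\label{early}
\min_{n\le A\kcl}R_n\le(1+2\varepsilon)R_* .
\end{equation}
Let $\ell:=\min\{n\in\N_0:B_n\le(1+\varepsilon)R_*\}\le k_*$. If $\ell=0$, then \eqref{early} holds because $R_0=B_0$. Otherwise put
\[
k:=\min\big(\ell,\lceil k_*/A\rceil\big)-1\ge0 .
\]
It suffices to show $\kcl>k$. Indeed, then either $k_*\le A\kcl$, or $\ell\le\kcl$ and $\ell<k_*/A$. In the second case $W_\ell\le(\ell/k_*)W_{k_*}\le\varepsilon R_*$, so that $R_\ell\le(1+2\varepsilon)R_*$.

We select one deterministic level $m$ at which $k$ will be rejected. Let $b:=(I-P_k)y^\dagger$ and $\beta:=\|P_{k_*}b\|^2$. Since $k<\ell$,
\[
w_{k_*}\beta\ge B_k-B_{k_*}>\varepsilon R_*+W_{k_*},\qquad w_{k_*}\|(I-P_{k_*})b\|^2\le B_{k_*}\le R_* .
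\]
Hence $\beta\ge ck_*$ and $\|b\|^2\le(1+1/\varepsilon)\beta$. Let $m$ be dyadic with $\beta/c\le m<2\beta/c$. Then $m\ge k_*>Ak$, and
\begin{equation}\label{level}
k\le cm/8,\qquad\|P_mb\|^2\ge cm/2,\qquad\|b\|^2\le2m/\varepsilon .
\end{equation}
The last bound gives $\kappa\le\bar k\le\lceil2m/\varepsilon\rceil\le3m/\varepsilon$, and so $\omega(m)\le3\omega(\kappa)/\varepsilon$. We may thus discard events of probability $C\omega(m)$.

Apply Proposition \ref{prop:quad} with $p=2$ and $t=m$ to $P_m/m$ and $(P_m-P_k)/m$, and Chebyshev's inequality to $(Z,P_mb)$. Outside such an event we have $\|P_mZ\|\le2\sqrt m$, $\|(P_m-P_k)Z\|^2\ge m-k-cm/16$ and $2|(Z,P_mb)|\le cm/16$. With \eqref{level} this yields
\begin{equation}\label{unclipped}
\|(P_m-P_k)(Z+b)\|\ge\sqrt{(1+c/4)m}=(\tau+2\eta)\sqrt m,
\end{equation}
where $\eta:=(\sqrt{1+c/4}-\tau)/2\in(0,1)$.

Next we bound the effect of clipping. Let $S:=\{i:|\xi_i|>\lambda\sqrt m/2\}$, and let $\Pi$ project onto the closed span of $(e_i)_{i\in S}$. We have $\PP(i\in S)\le\omega(m)/m$. Estimating the operator norm by the Hilbert--Schmidt norm, we get $\E\|\Pi P_m\|^2\le\omega(m)$. Likewise $\E\|\Pi b\|^2\le2\omega(m)/\varepsilon$. The coordinates of $T_mZ-Z$ are independent, with means $\mu_i$ and variances at most $\omega(m)$. So \eqref{mu} gives $\E\|P_m(T_mZ-Z)\|^2\le2m\omega(m)$. By Markov's inequality, outside an event of probability $C\omega(m)$,
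\begin{equation}\label{small}
\|P_m(T_mZ-Z)\|+\|\Pi b\|+\lambda\sqrt m\,\|\Pi P_m\|\le\eta\sqrt m .
\end{equation}
Let $h\in b+\mathcal R(P_m)$ with $\|P_mh\|\le5\sqrt m$. Then $\|h\|\le5\sqrt m+\|b\|\le\lambda\sqrt m/2$ and $\|h-b\|\le\lambda\sqrt m$. For $i\notin S$ the $i$-th coordinate of $T_m(Z+h)-T_mZ-h$ vanishes, because no clipping takes place. For $i\in S$ its modulus is at most $|(h,e_i)|$, because clipping is monotone and $1$-Lipschitz. The norm of this vector is therefore at most $\|\Pi h\|\le\|\Pi b\|+\|\Pi P_m\|\,\|h-b\|$. By \eqref{small}, simultaneously for all such $h$,
\begin{equation}\label{linear}
\|P_mT_m(Z+h)-P_m(Z+h)\|\le\eta\sqrt m .
\end{equation}

Now let $v\in\mathcal R(P_k)$ and $h:=y^\dagger-v\in b+\mathcal R(P_k)$, so that $y^\delta-v=Z+h$. If $\|P_mh\|\le5\sqrt m$, then \eqref{linear} and \eqref{unclipped} give
\[
\|P_mT_m(y^\delta-v)\|\ge\|(P_m-P_k)(Z+b)\|-\eta\sqrt m\ge(\tau+\eta)\sqrt m .
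\]
If $\|P_mh\|>5\sqrt m$, put $g:=P_mh/\|P_mh\|$ and $h_s:=(I-P_m)b+sg$, so that $h=h_s$ for $s=\|P_mh\|$. The function $\varphi(s):=(P_mT_m(Z+h_s),g)$ is non-decreasing, since $P_mg=g$ and clipping is monotone in each coordinate. Using \eqref{linear} at $s=5\sqrt m$,
\[
\|P_mT_m(y^\delta-v)\|\ge\varphi(5\sqrt m)\ge5\sqrt m-\|P_mZ\|-\eta\sqrt m\ge2\sqrt m\ge(\tau+\eta)\sqrt m .
\]
So the infimum in \eqref{cl} exceeds $\tau\sqrt m$ for $k$, and hence for all smaller indices. As $k<m$, we get $\kcl\ge\kcl(m)>k$, which proves \eqref{early}.

\emph{Step 4: conclusion.} Let $M_0:=\lceil Aa_\tau\bar k\rceil$ and $M:=\min\{n\ge M_0:W_n\ge R_*\}$. If $M=M_0$, Proposition \ref{prop:d} and \eqref{Rstar} give $W_M\le(4Aa_\tau)^{2/c}R_*$. If $M>M_0$, then $W_M\le2W_{M-1}<2R_*$, because $d_M\ge c\kappa\ge2$. We apply Proposition \ref{prop:loc} with $p=2$ and with $\varepsilon^2/3$ in place of $\varepsilon$. Its exceptional probability is at most $C\omega(c\kappa)\le C\omega(\kappa)/c$. By \eqref{late} we may take $m=A\kcl\le M$. Then \eqref{early} gives
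\[
L_\keps\le(1+\varepsilon^2/3)(1+2\varepsilon)\inf_kL_k\le(1+\varepsilon)^2\inf_kL_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Denote the series in \eqref{th2a} by $\Delta$ and the series in \eqref{th2b} by $\Delta'$. For \eqref{th2b} we take $p=2$ throughout. Since $d_{n+l}\le d_n+l$, for every $n\ge\kappa$ we have
\begin{equation}\label{Deltaprime}
\Delta'\ge\E\int_{d_n}^\infty\min(1,\xi^2/t)^2\,\mathrm dt\ge\omega(d_n).
\end{equation}
If $d_n<20$ for some $n\ge\kappa$, then by \eqref{rho} both series are bounded below by a positive constant, and there is nothing to prove. So we assume $d_n\ge20$, that is $W_n\le\frac{20}{19}W_{n-1}$, for all $n\ge\kappa$.

Let $M:=\min\{n:W_n\ge100R_*\}$. Then $M\ge\kappa$ by \eqref{Rstar}, $M>k_*$, and $W_M\le106R_*$. On the event
\[
\Omega:=\left\{V_n\le\tfrac32W_n\text{ for all }n\ge M\right\}
\]
the triangle inequality gives, for all $n\ge M$,
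\[
U_n-U_{k_*}\ge2(W_n-R_*)-\big(\sqrt{V_n}+\sqrt{R_*}\big)^2\ge\Big(1.98-\big(\sqrt{1.5}+0.1\big)^2\Big)W_n>0 .
\]
Thus $\kur=\kur(M)$ on $\Omega$. By Proposition \ref{prop:loc} with $m=M$, the failure probability is at most $C\rho_p(d_M)+\PP(\Omega^c)$.

To prove \eqref{th2a}, let $n_0:=M$ and $n_{r+1}:=\min\{n:W_n\ge\frac65W_{n_r}\}$. Then $W_{n_{r+1}}\le\frac{24}{19}W_{n_r}$. By monotonicity, $\Omega$ holds as soon as $V_{n_r}\le\frac{11}{10}W_{n_r}$ for all $r$. Proposition \ref{prop:quad} therefore gives
\[
\rho_p(d_M)+\PP(\Omega^c)\le C\sum_{r\ge0}\rho_p(d_{n_r}).
\]
For $n_r<n\le n_{r+1}$ we have $d_n\le2d_{n_r}$, and the sum of $1/d_n$ over these $n$ is at least $1-W_{n_r}/W_{n_{r+1}}\ge\frac16$. With \eqref{rho},
\[
\rho_p(d_{n_r})\le6\cdot2^{p-1}\sum_{n_r<n\le n_{r+1}}\frac{\rho_p(d_n)}{d_n}.
\]
Summation over $r$ bounds the failure probability by $C\Delta$.

Now let the noise be aligned. By \eqref{Deltaprime} we have $\rho_2(d_M)\le2\Delta'$, so Proposition \ref{prop:quad} gives $\PP(V_M>\frac54W_M)\le C\Delta'$. Put $X_j:=W_j\min(1,\xi_j^2/d_j)$. Then $\E X_j\le w_j$ and $\sum_{j>M}\PP(X_j\ne w_j\xi_j^2)\le\Delta'$. By \eqref{hr},
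\[
\PP\Big(\sup_{n>M}\frac1{W_n}\Big|\sum_{M<j\le n}(X_j-\E X_j)\Big|>\frac14\Big)\le16\Delta' .
\]
Outside these three events, $V_n\le\frac54W_M+(W_n-W_M)+\frac14W_n\le\frac32W_n$ for all $n\ge M$. Hence $\PP(\Omega^c)\le C\Delta'$, and \eqref{th2b} follows.
\end{proof}

The lower bounds express that a large signal coordinate cannot be told apart from a large measurement error. We use the second moment method for mixtures, which is standard in signal detection \cite{IS}. Call $(e_i)$ a \emph{block basis} if $\N$ is partitioned into finite sets $F$ such that $(e_i)_{i\in F}$ and $(u_j)_{j\in F}$ have the same span. For $i\in F$ put
\[
t_i:=\frac{W_{\max F}}{\sum_{j\in F}w_j(e_i,u_j)^2}\ge1 .
\]
For aligned noise we take singletons as blocks, and then $t_i=d_i$.

\begin{proposition}\label{prop:low}
Let $(e_i)$ be a block basis and let $\xi$ have a density $f$ that is non-increasing on $(0,\infty)$. If $\sum_i\PP(\xi>a\sqrt{t_i})=\infty$ for every $a>0$, then $\alpha_\kappa(\hat x,\Lambda)=1$ for every estimator $\hat x$, every $\Lambda\ge1$ and every $\kappa\in\N$.
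\end{proposition}
\begin{proof}[Proof of Propositions \ref{prop:low} and \ref{prop:conf}]
Write $\alpha:=\alpha_\kappa(\hat x,\Lambda)$ and fix $H\ge1$. Define $x^0$ by $Kx^0=\sqrt\kappa\,u_\kappa$, and let $\PP_0$ be the law of the data for $x^\dagger=x^0$. Let $I$ be a finite union of blocks that do not meet $\{1,\dots,\kappa\}$. For $i\in I$ and $s>0$ put
\[
x^{i,s}:=x^0+sK^{-1}e_i,\qquad h_i:=2H\Lambda\sqrt{t_i},\qquad q_i:=\PP(\xi>h_i+H)\ge\PP\big(\xi>3H\Lambda\sqrt{t_i}\big).
\]
Both $x^0$ and $x^{i,s}$ have balancing index at least $\kappa$. Suppose that $q:=\sum_{i\in I}q_i>0$. Draw $i$ with probability $q_i/q$, and then $s$ with density $f(s+H)/q_i$ on $(h_i,\infty)$. Let $\PP_I$ be the resulting law of the data for $x^\dagger=x^{i,s}$. We claim that every set $E$ of data satisfies
\begin{equation}\label{mix}
\PP_I(E)\le H^{-2}+\PP_0(E)+\sqrt{\PP_0(E)/q}.
\end{equation}

The coordinates of $y^\delta-Kx^0$ are the $\xi_l$, except that $s$ is added to the $i$-th. Given $i$, the law of $s+\xi_i$ restricted to the event $\{|\xi_i|\le H\}$ has the density
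\[
g_i(z)=\frac1{q_i}\int_{-H}^H\chi_{\{z-u>h_i\}}f(z-u+H)f(u)\,\mathrm du\le\frac{f(z)}{q_i}.
\]
The inequality holds because $z-u>h_i\ge H$ and $|u|\le H$ imply $0<z\le z-u+H$. Apart from a part of mass $\PP(|\xi|>H)\le H^{-2}$, the measure $\PP_I$ thus has the $\PP_0$-density
\[
\Phi=\sum_{i\in I,\ q_i>0}\frac{q_i}{q}\,\frac{g_i(\xi_i)}{f(\xi_i)} .
\]
Under $\PP_0$ the summands are independent, $\E\Phi\le1$, and $\Var\Phi\le\sum_i(q_i/q)^2q_i^{-1}=1/q$. The Cauchy--Schwarz inequality gives \eqref{mix}.

Fix $x^\dagger=x^{i,s}$ with $s>h_i$, let $F$ be the block of $i$, and let $n:=\max F$. Then $L_n=V_n$ and $\|x^{i,s}-x^0\|_w=s\sqrt{W_n/t_i}>2H\Lambda\sqrt{W_n}$. By the definition of $\alpha$ and Markov's inequality for $V_n$, with probability at least $1-\alpha-H^{-2}$,
\begin{equation}\label{success}
\|\hat x-x^{i,s}\|_w\le\Lambda\sqrt{V_n}<\tfrac12\|x^{i,s}-x^0\|_w .
\end{equation}
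If, for all such $i$ and $s$, \eqref{success} forces the data to lie in $E$, then \eqref{mix} yields
\begin{equation}\label{master}
1-\alpha\le2H^{-2}+\PP_0(E)+\sqrt{\PP_0(E)/q}.
\end{equation}

For Proposition \ref{prop:low} we use
\[
E_I:=\Big\{\sum_{j\in I}w_j(K(\hat x-x^0),u_j)^2>\tfrac12\|\hat x-x^0\|_w^2\Big\}.
\]
Under \eqref{success}, the part of $\hat x-x^0$ with indices in $F$ has norm larger than $\frac12\|x^{i,s}-x^0\|_w$, and the remaining part has smaller norm. So the data lie in $E_I$. Given $r\in\N$, the divergence assumption provides $r$ disjoint sets $I$, each with $q\ge r$. The corresponding sets $E_I$ are disjoint, so one of them has $\PP_0(E_I)\le1/r$. Then \eqref{master} gives $1-\alpha\le2H^{-2}+2/r$. Letting $r\to\infty$ and then $H\to\infty$ shows $\alpha=1$.

For Proposition \ref{prop:conf} we use $H=3$ and $E:=\{\|\hat x-x^0\|_w>\Lambda\|x_\kappa^\delta-x^0\|_w\}$, which has $\PP_0(E)\le\alpha$. Under \eqref{success},
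\[
\|\hat x-x^0\|_w>\Lambda\sqrt{V_n}\ge\Lambda\sqrt{V_\kappa}=\Lambda\|x^\delta_\kappa-x^0\|_w,
\]
so \eqref{master} applies. If $\alpha<\frac18$, it gives $\sqrt{\alpha/q}\ge\frac79-\frac14>\frac12$, that is $\alpha\ge q/4$. Finally let $I$ increase to $\{\kappa+1,\kappa+2,\dots\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We begin with sufficiency. Case (c) follows from Theorem \ref{th1} and Proposition \ref{prop:d}. In cases (a) and (b) we have to show that one of the series in Theorem \ref{th2} converges. For every non-increasing $\phi\ge0$,
\[
\sum_n\phi(d_n)\le\sum_{r\ge0}N(2^{r+1})\phi(2^r)\le C\sum_{r\ge0}2^{rp/2}\phi(2^r).
\]
For $p=2$ we use \eqref{th2b} and $\sum_r2^r\min(1,\xi^2/2^r)^2\le4\xi^2$. For $p>2$ we use \eqref{th2a} with $\phi(t)=\rho_p(t)/t$. Splitting at $2^r=\xi^2$ into two geometric series,
\[
\sum_{r\ge0}2^{r(p/2-1)}\xi^2\min(1,\xi^2/2^r)^{p-1}\le C|\xi|^p .
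\]
Moreover $\sum_r2^{r(p/2-1)}\omega(2^r)^{p/2}<\infty$ by \eqref{decay}, since $\frac p2\min(1,\frac p2-1)>\frac p2-1$.

For necessity we first show that it is enough to find a block basis with
\begin{equation}\label{count}
\sup_{t\ge1}\ t^{-p/2}\,\#\{i:t_i\le t\}=\infty .
\end{equation}
Choose $s_l\ge1$ with $\#\{i:t_i\le s_l\}\ge4^l(l\sqrt{s_l})^p$ for $l\in\N$. Let $\xi'$ be uniformly distributed on $[-l\sqrt{s_l},l\sqrt{s_l}]$ with probability $c_02^{-l}(l\sqrt{s_l})^{-p}$, where $c_0$ normalises the total mass. Then $\xi'$ is symmetric, its density is non-increasing on $(0,\infty)$, and $\E|\xi'|^p\le c_0$. For $a>0$ and all $l\ge2a$,
\[
\sum_i\PP\big(\xi'>a\sqrt{t_i}\big)\ge\#\{i:t_i\le s_l\}\ \PP\big(\xi'>a\sqrt{s_l}\big)\ge c_02^l/4 .
\]
So the series diverges, and Proposition \ref{prop:low} applies to $\xi:=\xi'/\sqrt{\Var\xi'}$. If the condition in (a) or (b) fails, \eqref{count} holds for the aligned basis.

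Suppose that the condition in (c) fails. Then $\liminf_nd_n/n=0$ by Proposition \ref{prop:d}. Given $\nu\in\N$, there are arbitrarily large $n$ with $d_n\le n/(\nu2^{\nu+2})$. Let $s$ be the power of two with $d_n\le s<2d_n$, and let $t:=2^\nu s$. Then $\nu t\le n/2$. For $r=1,\dots,\nu$ put
\[
J_r:=\{j\in\N:n+2^{r-1}s<j\le n+2^rs\}.
\]
Add indices from $(n/2,n]$ to obtain pairwise disjoint sets $F_r\supset J_r$ with $t$ elements each, and take the Hadamard basis on every $F_r$. For $n':=n+2^{r-1}s$, Proposition \ref{prop:d} gives $d_{n'}\le s+2^{r-1}s\le2\,\#J_r$. Hence $W_{n'}\le2\sum_{j\in J_r}w_j$, and for $i\in F_r$,
\[
W_{\max F_r}\le3\sum_{j\in J_r}w_j\le3t\sum_{j\in F_r}w_j(e_i,u_j)^2 .
\]
We have found $\nu t$ indices $i\in(n/2,2n)$ with $t_i\le3t$. Carry this out for $\nu=1,2,\dots$ on disjoint ranges $(n/2,2n)$, and put $e_i=u_i$ for all remaining $i$. The resulting block basis satisfies \eqref{count} with $p=2$.
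\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Part (i) is Theorem \ref{th1} with $w_j=1$ and $c=1$. For $w_j=\sigma_j^{-2}$, part (ii) follows from Theorem \ref{th1} with the value of $c$ found in the proof of Proposition \ref{prop:d}, and part (iii) follows from Theorem \ref{th3}(c).
\end{proof}

\end{document}
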